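# Counting Your Covariates: When Can Site Selection Beat the Greedy Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommending $k$ sites that maximize the expected number of observed species is the *probabilistic maximum coverage* problem, for which the greedy algorithm achieves ratio $1-1/e$. We ask whether one can do better when the probabilities depend on few environmental covariates. We consider models in which the detection probability of each species is a monotone function of a linear score of $d$ known covariates. For $d\le 3$, we give a $(1-\varepsilon)$-approximation in quasi-polynomial time, also under a locality constraint. For every $d\ge4$, we prove that improving $1-1/e$ by any constant is NP-hard, even for logistic models or for probabilities in $\{0,1\}$. The hardness comes from a result on covering points by axis-parallel rectangles in the plane: unless P = NP, the optimal polynomial-time ratio for maximum coverage is exactly $1-1/e$, and minimum cover has no constant-factor approximation. To our knowledge, only APX-hardness was known for these two problems.

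## 1 Introduction

Citizen science projects depend on giving volunteers tasks that they enjoy. Xue et al. (2013) studied this issue for *eBird*, where a rewarding trip is one that yields many species. They formulated site recommendation as probabilistic maximum coverage, with and without the requirement that the sites fit in a circle of given radius. For both variants they obtained ratio $1-1/e$ from the greedy algorithm (Nemhauser, Wolsey, and Fisher 1978).

For arbitrary probabilities this ratio is optimal unless P = NP (Feige 1998). However, Xue et al. found greedy to be almost exact on the instances they could solve exhaustively, and they attributed this to similar landscapes hosting similar species. This suggests the following question: *If a site is described by a few environmental covariates, is site selection easier than maximum coverage, and how few must they be?*

We answer this question for *single-index models*, in which every species has its own linear habitat score and its own nondecreasing response to that score. Logistic regression and the log-linear Poisson model are examples. With up to three covariates, the problem has a quasi-polynomial-time approximation scheme. With four, it is already as hard to approximate as the unrestricted problem. For instance, the shares of the four land-cover classes used by Xue et al. span three dimensions, so single-index models on these shares admit the scheme. With five classes, the threshold is $1-1/e$.

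The closest earlier work concerns probabilities in $\{0,1\}$, where a species is a halfspace in covariate space. Chaplick et al. (2018) give a polynomial-time scheme for this case when $d\le3$. Their local search analysis uses the fact that one site suffices to cover a species, whereas in our setting all selected sites may contribute. Our algorithm builds on the separator recursion of Adamaszek and Wiese (2013) and Mustafa, Raman, and Ray (2015). It adds quotas that preserve the contributions of sites across the separator.

On the negative side, Badanidiyuru, Kleinberg, and Lee (2012) prove that maximum coverage is APX-hard for rectangles in the plane and for halfspaces in $\mathbb R^4$. They also show that the greedy algorithm itself gains nothing from these restrictions. Chan and Grant (2014) prove APX-hardness of the minimum cover versions. These results leave room for other algorithms to beat $1-1/e$, and Bhore, Chan, and Manurangsi (2026) recently did so for set systems of linear 2-shallow cell complexity. We rule out any such improvement for rectangles and for halfspaces in $\mathbb R^4$.

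Our reduction has several known ingredients. It starts from the multilayered label cover of Dinur et al. (2005), combined with Feige's partition gadget. Its rectangles are defined by digit prefixes, as in the $\varepsilon$-net lower bound of Pach and Tardos (2013). Membership bits are hidden by inner products, as in lifting theorems of communication complexity (Göös et al. 2016), and the analysis uses a dense model argument (Reingold et al. 2008). The new step is to show that these tools turn a layered set system into rectangles while preserving its coverage gap.

Section 2 presents the algorithm and Section 3 the reduction. The proofs are in the appendix.

## 2 Three Covariates: An Approximation Scheme

Let $P=\{1,\dots,n\}$ be the sites, and let $p_{ij}$ be the probability of observing species $i\in\{1,\dots,m\}$ at site $j$. The problem `k-BestPlaces` of Xue et al. is

$$\text{maximize } f(S)=\sum_{i=1}^m f_i(S)\ \text{ subject to } |S|\le k,\qquad f_i(S)=1-\prod_{j\in S}(1-p_{ij}),$$

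where $k\le n$. In `(k,r)-BestPlaces`, the geographic positions of the sites in $S$ must also fit in a circle of radius $r$.

An instance has **$d$ covariates** if its input includes rational vectors $x_j,\beta_i\in\mathbb R^d$ such that

$$p_{ij}=\sigma_i(\langle\beta_i,x_j\rangle)$$

for nondecreasing functions $\sigma_i$. The covariates need not be related to geographic position.

**Theorem 2.1.** *For $d\le3$ and $0<\varepsilon\le1/2$, both* `k-BestPlaces` *and* `(k,r)-BestPlaces` *with $d$ covariates have a deterministic $(1-\varepsilon)$-approximation. Its running time is $n^{(\log(2k)/\varepsilon)^{O(1)}}$ times a polynomial in the input size.*

The theorem includes arbitrary distance decay in the plane. If $p_{ij}$ is a nonincreasing function of the distance between a position $y_j$ and a range center $c_i$, take $x_j=(y_j,\|y_j\|^2)$ and $\beta_i=(2c_i,-1)$.

We may take $d=3$. After a small perturbation, no four $x_j$ are coplanar, and each species ranks the sites strictly by score, with $p_{ij}$ nonincreasing down the ranking. A *cut* is the set of sites in an open halfspace. There are $O(n^3)$ cuts, and they can be listed in polynomial time. A *prefix* of species $i$ is an initial segment of its ranking, so every prefix is a cut.

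We use only that $f_i$ is monotone and submodular, that $f_i(\emptyset)=0$, and that

$$|S\cap H|\ge|S'\cap H|\text{ for all prefixes $H$ of $i$}\quad\Longrightarrow\quad f_i(S)\ge f_i(S').\tag{1}$$

Property (1) holds because the $t$-th best site of $S$ ranks at least as high as the $t$-th best site of $S'$. The theorem therefore extends to any efficiently computable $f_i$ with these properties. One example is market share in the planar model of Huff (1964), with equally attractive candidate sites.

For a sufficiently large constant $C$, set

$$D=\lceil\log_{4/3}k\rceil+1,\quad \delta=\frac{\varepsilon}{12D},\quad s=\left\lceil\left(\frac{C\ln(2k)}{\delta}\right)^2\right\rceil,\quad \gamma=\frac\delta s,\quad M=\left\lceil\frac{C}{(\delta\gamma)^3}\right\rceil.$$

For $N\subseteq P$, let $A_i(N)$ be the set of sites that species $i$ ranks above every site of $N$. The *cells* of a family of cuts are the classes of sites that belong to exactly the same cuts.

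**Proposition 2.2.** *Let $S\subseteq P$ have size $K$, with $s<K\le k$, and give the species nonnegative weights. There are a set $N\subseteq S$ of size $s$, sets $W_1,W_2$ that are each a union of at most $2s$ cuts, and a family $\Pi$ of at most $M$ cuts, such that:*

*(a) $|S\cap W_b|\le 3K/4$ for $b=1,2$, and $|S\cap W_1\cap W_2|\le\delta K$;*

*(b) each $A_i(N)$ is contained in $W_1$ or in $W_2$;*

*(c) the species with $|S\cap A_i(N)|<\lfloor\gamma K\rfloor$ carry at most a $2\delta$ fraction of the weight;*

*(d) for every prefix $H$, at most $\delta\gamma K$ sites of $S$ lie in cells of $\Pi$ that meet both $H$ and $P\setminus H$.*

`SplitAndCount` (Algorithm 1) guesses these objects for an optimal solution, together with the number of optimal sites in each cell. Each species is sent to the side containing its best sites. For a cell outside that side, it is credited with the guessed number of sites, taken to be its *worst* sites in the cell. The two sides can then be solved independently.

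> **Data:** Disjoint cells $\mathcal C$ with quotas $\kappa(Z)\le|Z|$, a set $I$ of species, and credited sets $G_i$ for $i\in I$.
> **Result:** A set $T$ with $|T\cap Z|\ge\kappa(Z)$ for all $Z\in\mathcal C$, and a value $v$.
>
> 1. Let $K=\sum_Z\kappa(Z)$. If $K\le s$, try every $T\subseteq\bigcup\mathcal C$ that meets the quotas exactly, and return one maximizing $v=\sum_{i\in I}f_i(G_i\cup T)$.
> 2. **For** every $N\subseteq P$ and every $W_1,W_2,\Pi$ of the sizes in Proposition 2.2, refine $\mathcal C$ by membership in $W_1$, $W_2$ and the cuts of $\Pi$. **For** every division of the quotas into integers $0\le\kappa'(Z)\le|Z|$ on the refined cells whose totals obey the bounds in (a):
>    - Let $I_1=\{i\in I:A_i(N)\subseteq W_1\}$ and $I_2=I\setminus I_1$.
>    - For $i\in I_b$, form $G_i'$ by adding to $G_i$ the $\kappa'(Z)$ sites that $i$ ranks lowest in each refined cell $Z$ outside $W_b$.
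>    - For $b=1,2$, obtain $(T_b,v_b)$ by recursing on the refined cells inside $W_b$, with $\kappa'$, $I_b$ and the sets $G'_i$.
>    - Let $T_0$ consist of any $\kappa'(Z)$ sites from each refined cell outside $W_1\cup W_2$.
>    - Record $(T_0\cup T_1\cup T_2,\ v_1+v_2)$.
> 3. **Return** a recorded pair of largest value.
>
> **Algorithm 1:** `SplitAndCount`.

The first call has the single cell $P$, quota $k$, all species, and $G_i=\emptyset$. While its output has more than $k$ sites, we remove the site whose removal costs least. The appendix proves Proposition 2.2 and Theorem 2.1.

## 3 Four Covariates: The Greedy Guarantee Is Optimal

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Given points and axis-parallel rectangles in the plane and an integer $k$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $k$ of the rectangles cover all the points.*
- *No: for every $\tau\ge0$, any $\tau k$ of the rectangles leave at least an $e^{-\tau}-\varepsilon$ fraction of the points uncovered.*

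Taking $\tau=1$ gives the threshold $1-1/e$ for maximum coverage. Taking $\tau$ large and $\varepsilon<e^{-\tau}$ shows that minimum cover by rectangles is NP-hard to approximate within any constant.

**Theorem 3.2.** *For every $d\ge4$ and $\varepsilon>0$, it is NP-hard to approximate* `k-BestPlaces` *or* `(k,r)-BestPlaces` *with $d$ covariates within $1-1/e+\varepsilon$. This holds when all $p_{ij}\in\{0,1\}$. It also holds when $p_{ij}=\sigma(\alpha_i+\langle\beta_i,x_j\rangle)$, for either $\sigma(u)=1/(1+e^{-u})$ or $\sigma(u)=1-\exp(-e^u)$.*

We construct the rectangles in two steps.

### A layered set system

A *label cover* instance consists of a biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. For every $\theta>0$ there is a constant alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\theta$ fraction of the edges (Arora et al. 1998; Raz 1998; Feige 1998).

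We may assume $|U|=|V|$. To arrange this, replace each $u$ by $|V|$ copies, each $v$ by $|U|$ copies, and each edge by all edges between the copies of its endpoints. Choosing a random copy of each vertex shows that the optimal fraction is unchanged.

Fix a constant $L\ge2$. A *chain* is any tuple $c=(e_1,\dots,e_{L-1})$ of edges $e_i=(u_i,v_i)$. Its *question* in layer $\ell\in\{1,\dots,L\}$ is

$$q_\ell(c)=(u_1,\dots,u_{\ell-1},v_\ell,\dots,v_{L-1}).$$

Each layer has $Q=|U|^{L-1}$ questions, and $q_\ell(c)$ is uniform when $c$ is uniform. An *answer* is a string $a\in\mathcal A=\Sigma^{L-1}$. Its projection is

$$\rho_{c,\ell}(a)=(\pi_{e_1}(a_1),\dots,\pi_{e_{\ell-1}}(a_{\ell-1}),a_\ell,\dots,a_{L-1}).$$

The elements of the set system are the pairs $\omega=(c,h)$, where $h:\mathcal A\to\{1,\dots,L\}$. For every layer $\ell$, question $q$ and answer $a$, there is a set

$$B_{\ell,a,q}=\{(c,h):q_\ell(c)=q,\ h(\rho_{c,\ell}(a))=\ell\}.$$

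Let $k_0=LQ$.

**Proposition 3.3.** *For every $\varepsilon\in(0,1)$ there are $L$ and $\theta$ with the following properties. If the label cover instance is satisfiable, then $k_0$ sets cover all elements. If its optimum is at most $\theta$, then for every $\tau\ge0$, any $\tau k_0$ sets leave at least an $e^{-\tau}-\varepsilon$ fraction uncovered.*

### From layers to rectangles

Number the pairs $(\ell,a)$ by $t=1,\dots,R$ in nondecreasing order of $\ell$, where $R=L|\mathcal A|$ is a constant. For $t=(\ell,a)$ and $\omega=(c,h)$, write

$$B_{t,q}=B_{\ell,a,q},\qquad q_t(\omega)=q_\ell(c),\qquad z_t(\omega)=\mathbf 1[h(\rho_{c,\ell}(a))=\ell].$$

Thus $\omega\in B_{t,q}$ exactly when $q=q_t(\omega)$ and $z_t(\omega)=1$.

We split each bit $z_t$ into two shares, one for each coordinate of the plane. A rectangle of type $t$ will determine both shares of $z_t$, but only one share of every other bit.

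For a large constant $w$, let $\Omega=\{0,1\}^{w+1}$ and define, on $\Omega\times\Omega$,

$$g(\xi,\zeta)=\xi_0+\sum_{i=1}^w\xi_i\zeta_i\pmod 2.$$

Exactly half of the pairs have $g=1$.

**Points.** Create a point for each $(\omega,X,Y)$ with $X,Y\in\Omega^R$ and $g(X_t,Y_t)=z_t(\omega)$ for all $t$. Its coordinates are mixed-radix integers with the following digits, most significant first:

$$\begin{aligned}
\text{horizontal:}&\quad X^{(1)},\,u_1,\,X^{(2)},\,u_2,\,\dots,\,u_{L-1},\,X^{(L)},\,\omega;\\
\text{vertical:}&\quad Y^{(L)},\,v_{L-1},\,Y^{(L-1)},\,\dots,\,v_1,\,Y^{(1)}.
\end{aligned}$$

Here $X^{(\ell)}$ lists the $X_t$ of layer $\ell$ by increasing $t$, and $Y^{(\ell)}$ lists the $Y_t$ of layer $\ell$ by decreasing $t$. The final digit $\omega$ only makes the points distinct.

**Rectangles.** Fixing the horizontal digits through $X_t$ and the vertical digits through $Y_t$ defines a product of two intervals. These digits specify exactly the data $(q_t(\omega),X_{\le t},Y_{\ge t})$. Create this rectangle for every tuple

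$$(t,q,X_{\le t},Y_{\ge t})\quad\text{with}\quad g(X_t,Y_t)=1,$$

and call it a *copy* of $B_{t,q}$. Every set has $\mu=|\Omega|^{R+1}/2$ copies. Let $k=\mu k_0$.

The number of points, the number of rectangles and all coordinates are polynomially bounded. A solution may select different copies of the same set in unrelated ways. The next proposition shows that this freedom is of almost no use.

**Proposition 3.4.** *For every $\varepsilon>0$ there is a constant $w=w(R,\varepsilon)$ such that:*

*(a) if some sets cover all elements, then their copies cover all points;*

*(b) for any $\tau k$ rectangles, there is a random collection of sets, of expected size at most $\tau k_0$, whose expected uncovered fraction is within $\varepsilon$ of the fraction of points that the rectangles leave uncovered.*

The proofs are in the appendix.

## 4 Conclusions

For single-index species models, the approximability of site selection changes between three and four covariates. Unless NP has quasi-polynomial-time algorithms, every constant ratio below $1$ is achievable in quasi-polynomial time for $d\le3$, and no constant ratio above $1-1/e$ is achievable for $d\ge4$.

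These are worst-case results. The scheme is too slow for practical use, and the hard instances use covariates with an exponentially large range. Nonparametric species models need not have the single-index form. We leave open whether the scheme can be made polynomial, and whether $1-1/e$ is also optimal when the sites are points on a map and the species ranges are rectangles.

## A Appendix

### Splitting a solution: Proof of Proposition 2.2

We use two standard results.

- *Planar separators* (Lipton and Tarjan 1979). The vertices of a planar graph with $\nu$ vertices and nonnegative vertex weights can be partitioned into $\Phi_0,\Phi_1,\Phi_2$ so that $|\Phi_0|=O(\sqrt\nu)$, no edge joins $\Phi_1$ to $\Phi_2$, and each of $\Phi_1,\Phi_2$ has at most $2/3$ of the weight.
- *Simplicial partitions* (Matoušek 1992). For $2\le t<K$, any $K$ points in $\mathbb R^3$ can be partitioned into classes of size between $t$ and $2t$, each enclosed in a relatively open simplex, so that every plane crosses $O((K/t)^{2/3})$ simplices. A plane crosses a simplex if it meets it without containing it.

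*Proof.* Choose $N$ uniformly among the $s$-subsets of $S$. For any species, $N$ meets its top $\lfloor\gamma K\rfloor$ sites in $S$ with probability at most $s\gamma=\delta$. By Markov's inequality, (c) holds with probability at least $1/2$.

Cuts induce $O(K^3)$ subsets of $S$, and a subset of size $u$ avoids $N$ with probability at most $e^{-us/K}$. Hence, with probability at least $3/4$, every cut disjoint from $N$ contains $O(K\ln K/s)$ sites of $S$. Fix $N$ with both properties.

The convex hull of $N$ has at most $2s$ facets. Join two facets when they share an edge. This graph is planar, and its faces correspond to the vertices of the hull. Triangulate each face by a fan of diagonals.

Say that a site *sees* a facet if it lies strictly beyond the plane of that facet. The facets of a convex polytope seen from an exterior point induce a connected subgraph. Each site of $S$ that sees a facet places unit weight on one such facet. Apply the separator theorem, and let $W_b$ consist of the sites of $P$ that see a facet in $\Phi_0\cup\Phi_b$.

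At most $O(\sqrt s\cdot K\ln K/s)\le\delta K$ sites of $S$ see a facet in $\Phi_0$. By connectivity, every other site of $S\cap W_b$ sees only facets in $\Phi_b$. Such a site is not in $W_{3-b}$, and there are at most $2K/3$ of them. Since $\delta\le1/12$, this proves (a).

For (b), let $j^*$ be the best site of $N$ for species $i$. Then $\beta_i$ lies in the normal cone of the hull at $x_{j^*}$. The fan triangulates this cone, so $\beta_i$ is a nonnegative combination of the outer normals of three pairwise adjacent facets at $x_{j^*}$. These three facets all belong to $\Phi_0\cup\Phi_b$ for some $b$. If $j\in A_i(N)$, then $\langle\beta_i,x_j-x_{j^*}\rangle>0$, so $j$ sees one of the three. Thus $A_i(N)\subseteq W_b$.

For (d), let $t=\lfloor c_0(\delta\gamma)^3K\rfloor$ for a small constant $c_0$. If $t<2$, isolate each site of $S$ with four cuts. Otherwise take a simplicial partition of $S$. The sites in each simplex form an intersection of $O(1)$ cuts, and we let $\Pi$ consist of all these cuts. In both cases $|\Pi|\le M$.

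A prefix is bounded by a plane containing no site. An uncrossed simplex lies on one side of this plane, and so does the cell of any site in it. The classes of the crossed simplices contain $O(t(K/t)^{2/3})\le\delta\gamma K$ sites. □

### Proof of Theorem 2.1

**Proposition A.1.** *Let $0\le\alpha\le1$. If $|G\cap H|\ge\alpha|S\cap H|$ for every prefix $H$ of species $i$, then $f_i(G)\ge\alpha f_i(S)$.*

*Proof.* Choose $u$ uniformly in $[0,1)$. Put the $t$-th best site of $S$ into $S'$ when $\lfloor\alpha t+u\rfloor>\lfloor\alpha(t-1)+u\rfloor$. Among the best $t$ sites, at most $\lceil\alpha t\rceil$ are kept. Since $|G\cap H|$ is an integer, (1) gives $f_i(G)\ge f_i(S')$.

Each site is kept with probability $\alpha$. By submodularity, its marginal value over its predecessors in $S'$ is at least its marginal value over its predecessors in $S$. Hence $E f_i(S')\ge\alpha f_i(S)$. □

*Proof of Theorem 2.1.* **Running time.** The total quota falls by a factor of at least $4/3$ at each level, so the depth is at most $D$. The cells of a call are determined by $O(D(M+s))$ halfspaces, so there are $O(D^3(M+s)^3)$ of them. Each call therefore tries $n^{(\log(2k)/\varepsilon)^{O(1)}}$ choices, and the total number of calls has the same form. Every call returns a pair, since $W_1=W_2=\emptyset$ is an allowed choice.

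**The returned value is attained.** In every call, $G_i$ is disjoint from $\bigcup\mathcal C$. We claim that the output $T\subseteq\bigcup\mathcal C$ meets all quotas and satisfies

$$v\le\sum_{i\in I}f_i(G_i\cup T).$$

This is immediate at a leaf. At any other call, each refined quota is met by $T_0$, $T_1$ or $T_2$, so the original quotas are met as well.

Let $i\in I_b$. Inside $W_b$, the set $T$ contains $T_b$. In each refined cell $Z$ outside $W_b$, it contains at least $\kappa'(Z)$ sites, while $G_i'$ contains the worst $\kappa'(Z)$. By (1), $f_i(G_i\cup T)\ge f_i(G_i'\cup T_b)$. The claim follows by induction.

The total quotas of the two recursive calls, plus $|T_0|$, are at most $(1+\delta)K$. So the first call returns at most $(1+\delta)^Dk$ sites.

**The returned value is large.** Let $S^*$ be optimal, with $|S^*|=k$. It suffices to exhibit one good sequence of choices. At every call, let $S=S^*\cap\bigcup\mathcal C$ and use the quotas $|S^*\cap Z|$. At a leaf, choose $T=S$. Elsewhere, apply Proposition 2.2 to $S$, with weight $f_i(S^*)$ for $i\in I$ and zero for the other species.

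Each species follows one path of calls. Call it *lost* if it is among the exceptions in (c) somewhere on this path. Calls at the same depth have disjoint species sets, so the lost species account for at most $2\delta D f(S^*)$.

Fix a species $i$ that is not lost and one of its prefixes $H$. Along its path, track the quantity

$$|G_i\cap H|+|S\cap H|,$$

which starts at $|S^*\cap H|$. When $i$ is sent to side $b$, the sites of $S\setminus W_b$ are replaced by equally many sites of the same cells. There are two cases.

- If $|S\cap H|\le\gamma K$, then (c) and (b) give $S\cap H\subseteq A_i(N)\subseteq W_b$. The quantity does not decrease.
- Otherwise, only cells meeting both $H$ and its complement can cause a decrease. By (d), the decrease is at most $\delta\gamma K\le\delta|S^*\cap H|$.

At the leaf we therefore have $|(G_i\cup S)\cap H|\ge(1-\delta D)|S^*\cap H|$. Proposition A.1 now gives

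$$v\ge(1-\delta D)(1-2\delta D)f(S^*)\ge(1-\varepsilon/4)f(S^*).$$

**Trimming and locality.** By submodularity, some site of a $t$-element set can be removed at a loss of at most a $1/t$ fraction of the value. Trimming to $k$ sites thus retains at least a $(1+\delta)^{-D}\ge1-\varepsilon/12$ fraction. This proves the result for `k-BestPlaces`.

For `(k,r)-BestPlaces`, we enumerate circles as Xue et al. do. Every feasible set lies in a circle of radius $r$ that passes through two distinct site positions or is centered at a site. We run the algorithm on the sites in each of these $O(n^2)$ circles, taking all of them if there are fewer than $k$, and keep the best result. □

### Layered sets: Proof of Proposition 3.3

*Proof.* Suppose $\lambda$ satisfies every edge. For each layer and question, select the answer that lists the labels of the vertices in the question. This selects $k_0$ sets. For any chain $c$, all $L$ answers project to the same string $a^*=(\lambda(v_1),\dots,\lambda(v_{L-1}))$. The element $(c,h)$ is then covered in layer $h(a^*)$.

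For the second claim, we may assume $\tau\le\tau_0=\ln(1/\varepsilon)$. Choose $L$ so that $(1-1/L)^{L\tau}\ge e^{-\tau}-\varepsilon/3$ on $[0,\tau_0]$. Set

$$\Delta=\lceil3L\tau_0/\varepsilon\rceil,\qquad \theta=\varepsilon/(3L^2\Delta^2).$$

A selection of $\tau k_0$ sets assigns a list of answers to each question of each layer. Let $T(c)$ be the total length of the $L$ lists of chain $c$. Then $E\,T(c)=L\tau$, so $\Pr(T(c)>\Delta)\le\varepsilon/3$.

Say that layers $\ell<\ell'$ *collide* on $c$ if their lists contain answers $a,a'$ with $\rho_{c,\ell}(a)=\rho_{c,\ell'}(a')$. Coordinate $\ell$ of this equation reads $a_\ell=\pi_{e_\ell}(a'_\ell)$.

Fix all edges of the chain except $e_\ell$. Then $q_\ell(c)$ depends only on $v_\ell$, and $q_{\ell'}(c)$ depends only on $u_\ell$. Label each vertex with coordinate $\ell$ of a random answer from the corresponding list, or arbitrarily if that list is empty. If the layers collide and $T(c)\le\Delta$, this labeling satisfies $e_\ell$ with probability at least $\Delta^{-2}$. Such chains therefore make up at most a $\theta\Delta^2$ fraction. Summing over pairs of layers and adding the chains with $T(c)>\Delta$, at most a $2\varepsilon/3$ fraction of the chains have any collision.

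On a chain without collisions, each projected answer comes from just one layer. The element $(c,h)$ is uncovered when $h$ avoids one specified value at each of at most $T(c)$ distinct arguments. For uniform $h$, this has probability at least $(1-1/L)^{T(c)}$. By Jensen's inequality, the uncovered fraction is at least

$$E\,(1-1/L)^{T(c)}-2\varepsilon/3\ \ge\ (1-1/L)^{L\tau}-2\varepsilon/3\ \ge\ e^{-\tau}-\varepsilon.\qquad\square$$

### Rectangles: Proof of Proposition 3.4

For $F:\Omega\times\Omega\to\mathbb R$, the *cut norm* is

$$\|F\|_\square=\max_{A,B:\Omega\to[0,1]}\big|E_{\xi,\zeta}\,F(\xi,\zeta)A(\xi)B(\zeta)\big|.$$

We use two standard results.

- *Lindsey's lemma* (see Chor and Goldreich 1988) gives $\|2g-1\|_\square\le2^{-w/2}$. Indeed, after fixing $\xi_0$ and $\zeta_0$, the matrix $2g-1$ is a Hadamard matrix of order $2^w$, with operator norm $2^{w/2}$.
- *Weak regularity* (Frieze and Kannan 1999). For every $\eta>0$ there is $J=J(\eta)$, independent of $\Omega$, with the following property. For every $F:\Omega\times\Omega\to[0,1]$, the rows and the columns can each be partitioned into at most $J$ classes so that $\|F-\bar F\|_\square\le\eta$, where $\bar F$ is the average of $F$ on each block.

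Set $\eta=\varepsilon/(R\,2^{R+1})$, and choose $w$ so that $2^{-w/2}\le\eta/J^2$.

**Proposition A.2.** *If $0\le F\le g$ pointwise, there is $\tilde F:\Omega\times\Omega\to[0,1]$ with $E\tilde F\le2EF$ such that, for both $z=0$ and $z=1$,*

$$\big\|\,2\cdot\mathbf 1[g=z]\,(1-F)-(1-z\tilde F)\,\big\|_\square\le4\eta.$$

*Proof.* Take $\bar F$ from weak regularity and let $\tilde F=\min(1,2\bar F)$. Then $E\tilde F\le2EF$. On each block $Z$, the function $\bar F$ is constant and $F\le g$, so

$$E[(2\bar F-\tilde F)\mathbf 1_Z]=\max\{0,\ E[(2F-1)\mathbf 1_Z]\}\le\|2g-1\|_\square\le\eta/J^2.$$

There are at most $J^2$ blocks. Hence $E|2\bar F-\tilde F|\le\eta$, and $\|2F-\tilde F\|_\square\le3\eta$.

Since $F$ vanishes where $g=0$, the function in the statement equals $1-2g$ for $z=0$, and $(2g-1)-(2F-\tilde F)$ for $z=1$. Both have cut norm at most $4\eta$. □

*Proof of Proposition 3.4.* (a) Let $(\omega,X,Y)$ be a point, and suppose that $\omega\in B_{t,q}$. Then $g(X_t,Y_t)=z_t(\omega)=1$. So the copy $(t,q,X_{\le t},Y_{\ge t})$ exists and contains the point.

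(b) Let $F_{t,q}(X_{\le t},Y_{\ge t})$ be $1$ if the corresponding rectangle exists and is selected, and $0$ otherwise. Every element gives rise to the same number of points, namely a $2^{-R}$ fraction of all pairs $(X,Y)$. The fraction of uncovered points is therefore

$$E_{\omega,X,Y}\prod_{t=1}^R 2\cdot\mathbf 1[g(X_t,Y_t)=z_t(\omega)]\,\Big(1-F_{t,q_t(\omega)}(X_{\le t},Y_{\ge t})\Big),\tag{2}$$

where $\omega$, $X$ and $Y$ are uniform and **independent**.

For each fixed $(t,q,X_{<t},Y_{>t})$, apply Proposition A.2 to $F_{t,q}$ as a function of $(X_t,Y_t)$. This defines $\tilde F_{t,q}(X_{\le t},Y_{\ge t})\in[0,1]$. We claim that (2) is within $\varepsilon$ of

$$E_{\omega,X,Y}\prod_{t=1}^R\Big(1-z_t(\omega)\,\tilde F_{t,q_t(\omega)}(X_{\le t},Y_{\ge t})\Big).\tag{3}$$

Replace the factors of (2) by those of (3) one at a time. When replacing factor $t$, fix $\omega$ and all shares other than $X_t$ and $Y_t$. A factor with index above $t$ does not depend on $Y_t$, and a factor with index below $t$ does not depend on $X_t$. This holds whether or not that factor has already been replaced.

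All factors take values in $[0,2]$. The product of the other factors thus has the form $2^{R-1}A(X_t)B(Y_t)$, with $A,B:\Omega\to[0,1]$. By Proposition A.2, the replacement changes the expectation by at most $2^{R-1}\cdot4\eta=\varepsilon/R$. This proves the claim.

Now draw $X$ and $Y$ uniformly. Given them, select each set $B_{t,q}$ independently with probability $\tilde F_{t,q}(X_{\le t},Y_{\ge t})$. The expected fraction of uncovered elements is exactly (3). The expected number of selected sets is

$$\sum_{t,q}E\tilde F_{t,q}\le2\sum_{t,q}EF_{t,q}=\frac{2\tau k}{|\Omega|^{R+1}}=\tau k_0.\qquad\square$$

### Proof of Theorem 3.1

*Proof.* Apply Propositions 3.3 and 3.4, each with error $\varepsilon/2$. If the label cover instance is satisfiable, then $\mu k_0=k$ rectangles cover all the points.

Suppose instead that its optimum is at most $\theta$, and take any $\tau k$ rectangles. Write the size of the random collection from Proposition 3.4(b) as $\tau'k_0$, so that $E\tau'\le\tau$. By Proposition 3.3 and Jensen's inequality, its expected uncovered fraction is at least

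$$Ee^{-\tau'}-\varepsilon/2\ge e^{-\tau}-\varepsilon/2.$$

The rectangles therefore leave at least an $e^{-\tau}-\varepsilon$ fraction uncovered. □

### Proof of Theorem 3.2

*Proof.* We use the standard passage from rectangles to halfspaces in $\mathbb R^4$ (see Pach and Tardos 2013). A rectangle $[a_1,a_2]\times[b_1,b_2]$ becomes a site $j$, and a point $(u,v)$ becomes a species $i$, with

$$x_j=(8^{a_1},8^{-a_2},8^{b_1},8^{-b_2}),\qquad \beta_i=-(8^{-u},8^{u},8^{-v},8^{v}).$$

The coordinates in our construction are polynomially bounded integers, so these vectors have polynomial bit length. If the rectangle contains the point, each of the four terms of $-\langle\beta_i,x_j\rangle$ is at most $1$. Otherwise some term is at least $8$. Hence

$$p_{ij}=\mathbf 1[\langle\beta_i,x_j\rangle\ge-6]$$

reproduces the incidences, and Theorem 3.1 with $\tau=1$ gives the hardness.

For either of the two smooth responses $\sigma$, use

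$$p_{ij}=\sigma\big(\Lambda(6+\langle\beta_i,x_j\rangle)\big),\qquad \Lambda=\lceil\ln(n/\varepsilon')\rceil.$$

The argument of $\sigma$ is at least $2\Lambda$ or at most $-2\Lambda$, so each probability is within $e^{-2\Lambda}\le\varepsilon'/n$ of its former value. Thus $f(S)$ changes by at most $\varepsilon'm$ for every $S$, and $\varepsilon'$ can be an arbitrarily small constant.

For $d>4$, pad the vectors with zeros. For `(k,r)-BestPlaces`, place all sites within one circle of radius $r$. □
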